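# Difference-of-Q Estimation without the Exogenous State via Transition-Noise Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-centered abstraction removes the state coordinates that do not affect the difference-of-$Q$ function. Existing estimators still need those coordinates, because they confound the logged actions. We ask whether they can be removed from the data as well. For exogenous–endogenous MDPs with noisy endogenous transitions, we give an observable rank condition under which every difference-of-$Q$ function, and an optimal policy, is identified without the exogenous state. The transition noise serves as the instrument. Under a regularity assumption the condition is also necessary. It holds for logistic and deterministic threshold behavior policies that respond to a persistent exogenous index, and it fails for memoryless or binary confounders. We estimate the endogenous rewards by solving a linear system, and prove a lower bound that matches its error at every regular instance with known, bounded transition weights. For finite regular models this gives a dichotomy. Either root-$n$ estimation is possible without seeing the exogenous state, or order $2^{d/2}$ trajectories can be necessary even when all $d$ exogenous coordinates are recorded.

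## 1. Introduction

Offline reinforcement learning (RL) learns from past decisions, which often responded to more information than a good decision requires. A manager may adjust prices to market conditions that move baseline revenue but do not change which price is best. Cao and Zhou (2024) formalize this distinction through *decision-centered abstractions*, which preserve the difference of $Q$-functions across actions. Their leading example is the exogenous–endogenous MDP of Dietterich et al. (2018), shown in their Figure 1b. An endogenous state $X$ responds to actions, while an exogenous state $U$ evolves on its own and adds a main effect to the reward. The $Q$-function depends on both, but its difference across actions depends only on $X$.

This removes $U$ from the estimand, but not from the estimator. The behavior policy may react to $U$, which makes it a common cause of actions and rewards. Cao and Zhou therefore record $U$, assume overlap given $U$, and require full-state nuisance estimates whose errors have product $o_p(n^{-1/2})$.

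We ask whether the discarded coordinates must be recorded at all. Without them, sequential unconfoundedness fails. However, the structure that makes $U$ irrelevant to decisions also supplies an instrument: the randomness in the endogenous transition is independent of $U$. This randomness changes how the behavior policy responds to $U$, and the rest of the trajectory carries information about $U$. Their interaction can separate the effect of an action from the main effect of $U$.

We make three contributions. First, we characterize exactly when the difference-of-$Q$ is identified without $U$ (Theorem 1). Second, we show that no completeness assumption is needed to verify the condition. Serial correlation of $U$ reduces it to an algebraic property of the behavior policy (Theorem 2). Third, we give matching finite-sample upper and lower bounds (Theorems 3 and 4). We also show that the same condition decides whether the exogenous dimension matters when $U$ *is* recorded (Theorem 5).

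Section 3 treats identification, Section 4 estimation, and Section 5 policy optimization. Section 6 works through an example. Proofs are in the supplement.

## 2. Related work

Work on confounded offline RL usually adds information from outside the MDP. Sensitivity analyses bound the strength of confounding and return intervals (Kallus and Zhou 2020, Namkoong et al. 2020). Instrumental-variable methods require a recorded external instrument (Liao et al. 2021, Fu et al. 2022, Xu et al. 2023, Liao et al. 2026). Proximal methods allow general hidden dynamics, but require proxies that are complete for the hidden state (Tennenholtz et al. 2020, Bennett and Kallus 2024). We use none of these, and rely on the exogenous–endogenous structure instead. Bian et al. (2023) treat hidden reward terms made of unit and time effects or low-rank factors. Our hidden term can be an arbitrary bounded process within each trajectory. Swamy et al. (2022) use past states as instruments for imitation learning under temporally correlated noise.

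The closest work is in econometrics. Bruneel-Zupanc and Beyhum (2024) identify static treatment effects from two imperfect instruments. One is exogenous but may affect the outcome directly. The other, such as a lagged treatment, is excluded but may be endogenous. Caetano and Escanciano (2021) similarly use interactions between instruments and covariates. Once our Lemma 1 has constructed such a pair from the MDP, the sufficiency half of Theorem 1 is essentially the argument of Bruneel-Zupanc and Beyhum, and we do not claim that device. What we add is the construction, which uses the future as well as the past, and the converse: the full trajectory law contains no further source of point identification. We also derive the relevance condition from the dynamics and determine the statistical cost.

Centering an instrument with a known shock distribution follows Borusyak and Hull (2023). Theorem 5 uses a mixture argument in the style of Robins and Ritov (1997).

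## 3. Unrecorded Exogenous States

### 3.1. Problem Setup

The state is $S_t=(X_t,U_t)$, with components in standard Borel spaces $\mathcal X$ and $\mathcal U$. There are $m\ge2$ actions, $T$ stages, and a discount factor $\gamma\in[0,1]$. Fix a probability measure $\lambda$ on $\mathcal X$, taken to be uniform when $\mathcal X$ is finite.

**Assumption 1 (Exogenous–endogenous model).** The path $U=(U_1,\dots,U_T)$ is a Markov chain. Given $U$ and all previously generated variables:

1. $X_t$ has $\lambda$-density $p_t(\cdot\mid X_{t-1},A_{t-1})$, or $p_1(\cdot)$ when $t=1$.
2. $A_t\sim\pi^b_t(\cdot\mid X_t,U_t)$.
3. $R_t\sim F_t(\cdot\mid X_t,U_t,A_t)$, a law on $[-1,1]$ with mean $r_t(X_t,A_t)+g_t(U_t)$.

**Assumption 2 (Noisy transitions).** Every $p_t$ is strictly positive.

The space $\mathcal U$, the law of $U$, and the functions $\pi^b_t$ and $g_t$ are unknown and unrestricted. We observe independent copies of the *log* $O=(X_t,A_t,R_t)_{t\le T}$.

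For a policy $\pi$ that depends only on $X$, let $q_t^\pi$ be its $Q$-function in the endogenous MDP $(p,r)$. Backward induction gives
$$Q^\pi_t(x,u,a)=q^\pi_t(x,a)+\sum_{j\ge t}\gamma^{j-t}\,\mathbb E[g_j(U_j)\mid U_t=u],$$
and the same identity holds for the optimal $Q$-functions. Hence the difference-of-$Q$, or *contrast*, is
$$\tau_t^\pi(x;a,a_0)=q_t^\pi(x,a)-q_t^\pi(x,a_0),$$
and an optimal endogenous policy is optimal among full-state policies.

We say that the contrasts are *identified* if all models satisfying Assumptions 1–2 with the same law of $O$ have the same contrasts, $\lambda$-almost everywhere, at every stage.

The next condition is used only for negative results.

**Definition 1 (Regular model).** A model is *regular* if there are $c>0$ and a nondegenerate law $F_0$ on $[-1,1]$ such that
$$\pi_t^b(a\mid x,u)\,F_t(\cdot\mid x,u,a)\ge cF_0(\cdot)\quad\text{for all }t,x,u,a.$$
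We then write $\kappa=2/\operatorname{Var}(F_0)$ and $\eta_0=c^2/(16\kappa)$.

For example, a model is regular if it has uniform overlap and binary rewards with means bounded away from 0 and 1.

### 3.2. Transition Noise as an Instrument

Let $W_t$ be the log with stage $t$ deleted. With $p_{T+1}\equiv1$, define
$$\omega_t=\frac1{p_t(X_t\mid X_{t-1},A_{t-1})\,p_{t+1}(X_{t+1}\mid X_t,A_t)},\qquad d\mathbb P_t=\omega_t\,d\mathbb P .$$
This reweights two *transitions*, whatever the horizon, and involves no behavior probabilities. Write $\mathbb E_t$ and $\|\cdot\|_t$ for the expectation and $L_2$ norm under $\mathbb P_t$. Call a bounded function $z(x,w)$ *centered* if $\int z(x,w)\lambda(dx)=0$ for all $w$.

**Lemma 1 (Instrument moment).** Under $\mathbb P_t$, the state $X_t\sim\lambda$ is independent of $(U,W_t)$, whose law does not involve $\pi^b_t$ or $F_t$. Given $(X_t,U,W_t)$, the pair $(A_t,R_t)$ has law $\pi_t^bF_t$. Consequently, for every centered $z$,
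$$\mathbb E\big[\omega_t\,z(X_t,W_t)\{R_t-r_t(X_t,A_t)\}\big]=0. \tag{1}$$

The R-learner moment of Cao and Zhou centers the action given the full state. Equation (1) centers the endogenous state given the rest of the log.

### 3.3. Characterizing When the Exogenous State Can Go Unrecorded

Define the observable propensity
$$e_t(a\mid x,w)=\mathbb P_t(A_t=a\mid X_t=x,W_t=w)\ \propto\ \frac{\mathbb P(A_t=a\mid X_t=x,W_t=w)}{p_{t+1}(x_{t+1}\mid x,a)}. \tag{2}$$
For a bounded function $\delta(x,a)$, set
$$(\mathcal J_t\delta)(x,w)=\sum_a e_t(a\mid x,w)\delta(x,a)-\int\sum_a e_t(a\mid x',w)\delta(x',a)\,\lambda(dx').$$
Let $I_t(\delta)=\|\mathcal J_t\delta\|_t^2$ and $\mathcal N_t=\{\delta: I_t(\delta)=0\}$. These objects depend only on the law of the log.

**Definition 2 (Rank condition).** The *rank condition* holds at stage $t$ if every element of $\mathcal N_t$ is almost everywhere constant. When no stage is named, we mean every stage.

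**Theorem 1 (Identification).** Suppose Assumptions 1–2 hold.

1. Under the rank condition, the contrasts of every endogenous policy and the optimal contrasts are identified.
2. Suppose the model is regular, and let $\delta\in\mathcal N_t$ with $\|\delta\|_\infty\le\eta_0$. Then another regular model has the same law of $O$, the same $p$, and the same endogenous rewards except that $r_t$ becomes $r_t+\delta$.

Thus, at a regular model, the contrasts of any fixed endogenous policy, or the optimal contrasts, are identified if and only if the rank condition holds.

To verify the condition from primitives, define
$$b_\delta(x,u)=\sum_a\pi_t^b(a\mid x,u)\delta(x,a),\qquad \bar b_\delta(u)=\int b_\delta(x,u)\lambda(dx),\qquad \beta_\delta=b_\delta-\bar b_\delta .$$
Let $\mathcal N_t^{\rm lat}$ be the set of bounded $\delta$ for which $\beta_\delta(x,U_t)=0$ almost surely, for almost every $x$. These are the reward changes that, averaged over the behavior policy, look like a main effect of $U_t$. We always have $\mathcal N_t^{\rm lat}\subseteq\mathcal N_t$.

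Equality would follow if $W_t$ were complete for $U_t$, but much less suffices. Suppose that $\pi_t^b=\pi^b$ at all stages, and consider the functions
$$f(u)=\int\sum_a v(x,a)\,\pi^b(a\mid x,u)\,\lambda(dx),\qquad v\text{ bounded}. \tag{3}$$
Call $U$ *persistent at $t$* if every such $f$ with $\operatorname{Var}f(U_t)>0$ satisfies $\operatorname{Cov}\{f(U_t),f(U_s)\}\neq0$ for some $s\ne t$.

**Theorem 2 (Persistence replaces completeness).** Suppose Assumptions 1–2 hold, the behavior policy is the same at all stages, and $U$ is persistent at $t$. Then $\mathcal N_t=\mathcal N_t^{\rm lat}$.

For $T\ge2$, persistence holds in each of the following cases.

- $U$ is stationary and stays in place with probability at least $h>1/2$ from every state. The lag-one covariance is then at least $(2h-1)\operatorname{Var}f(U_t)$.
- The behavior policy depends on $u$ only through a scalar index $\zeta(u)$, and $\zeta(U_t)$ is a stationary Gaussian process with lag-one correlation $\varrho>0$. The covariance is then $\sum_{j\ge1}\varrho^jf_j^2$, where $f_j$ are the normalized Hermite coefficients of $f$.

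**Corollary 1 (Binary actions).** In the setting of Theorem 2 with $m=2$, let $\mathring\pi_x=\pi^b(1\mid x,U_t)-\mathbb E\,\pi^b(1\mid x,U_t)$. The rank condition holds at $t$ if $\mathring\pi_x\ne0$ for almost every $x$, and no one-dimensional subspace of $L_2$ contains almost every $\mathring\pi_x$. For finite $\mathcal X$, these two conditions are also necessary.

In particular, if $\vartheta(x)$ is not almost everywhere constant, the rank condition holds for:

- logistic policies $\pi^b(1\mid x,u)=\operatorname{expit}\{\vartheta(x)+\zeta(u)\}$, whenever $\zeta(U_t)$ has at least three support points;
- deterministic policies $A_t=\mathbb I[\zeta(U_t)>\vartheta(X_t)]$, whenever $\zeta(U_t)$ has an everywhere positive density.

The second example has no overlap at any full state.

**Corollary 2 (Number of exogenous values).** Let $|\mathcal X|=N$, and suppose $U_t$ takes exactly $k$ values. If
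$$(N-1)(k-m)<m-1,$$
the rank condition fails at $t$. Otherwise, apart from a Lebesgue-null set of behavior policies, it holds at $t$ whenever Theorem 2 applies.

With two actions and $N\ge2$, a binary confounder therefore prevents identification at every regular model, while a persistent ternary one generically permits it. Memoryless confounding also violates the rank condition. If the $U_t$ are independent, then $e_t$ does not depend on $w$, and $\mathbb I[a=a_0]-e_t(a_0\mid x)$ lies in $\mathcal N_t$. Here a richer and more persistent confounder helps.

**Remark 1 (Other transition kernels).** Let $H_t$ be the log before stage $t$. For any endogenous kernel and any bounded $z$, the residual $R_t-r_t(X_t,A_t)$ is orthogonal to $z(X_t,H_t)-\mathbb E[z(X_t,H_t)\mid H_t]$. This holds because $X_t$ and $U_t$ are independent given $H_t$. These past-only moments need neither Assumption 2 nor a Markov behavior policy. We do not claim a converse for them.

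## 4. Estimation: Instrumented Difference-of-Q Learning

### 4.1. The Estimator

Move a constant into $g_t$ so that $r_t$ vanishes at a reference pair $(x_0,a_0)$. Then $|r_t|\le2$. Let $\mathcal R_t$ be a $D$-dimensional linear space of bounded functions that vanish at this pair.

On an independent fold, fit transition densities $\hat p$ and a pilot propensity $\hat e_t$. Substitute them to form $\hat\omega_t$ and $\hat{\mathcal J}_t$. On the remaining $n$ trajectories, choose $\hat r_t\in\mathcal R_t$ to solve the linear system
$$\sum_{i=1}^n\hat\omega_t^i\,(\hat{\mathcal J}_t\delta)(X_t^i,W_t^i)\,\{R_t^i-\hat r_t(X_t^i,A_t^i)\}=0\qquad\text{for all }\delta\in\mathcal R_t. \tag{4}$$
Finally, compute $\hat\tau$ by dynamic programming in the endogenous MDP $(\hat p,\hat r)$.

### 4.2. Estimation analysis

**Assumption 3 (Reward class and weights).** We have $r_t\in\mathcal R_t$. There are finite constants $\Lambda$ and $\bar\omega$ such that $\|\delta\|_\infty^2\le\Lambda I_t(\delta)$ on $\mathcal R_t$ and $1/\bar\omega\le\omega_t\le\bar\omega$.

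For finite $\mathcal X$ and the full class, $D=Nm-1$, and a finite $\Lambda$ exists exactly when the rank condition holds at $t$.

**Assumption 4 (Nuisance accuracy).** We have $0\le\hat\omega_t\le\bar\omega$ and
$$\Delta_t:=\|\hat\omega_t/\omega_t-1\|_t\le\frac1{5\sqrt\Lambda},\qquad \|(\hat{\mathcal J}_t-\mathcal J_t)\delta\|_t\le\tfrac14\|\mathcal J_t\delta\|_t\quad\text{for all }\delta\in\mathcal R_t .$$

Centering is an orthogonal projection, so the last condition holds if $\|\sum_a|\hat e_t-e_t|\|_t\le1/(4\sqrt\Lambda)$. The pilot therefore needs a fixed accuracy and no convergence rate.

**Theorem 3 (Upper bound).** Suppose Assumptions 1–4 hold, $\alpha\in(0,1)$, and $n\ge64\bar\omega^3\Lambda D/\alpha$. With probability at least $1-\alpha$, equation (4) has a unique solution and
$$I_t(\hat r_t-r_t)^{1/2}\le24\sqrt{\frac{\bar\omega^3D}{\alpha n}}+15\Delta_t .$$

The term $\Delta_t$ involves only the endogenous transitions, and it is zero when they are known. The theorem and its proof also apply with $W_t$ replaced by any fixed summary, such as the neighboring states and actions. In that case $e_t$, $I_t$ and $\Lambda$ are defined from the summary.

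The next result shows that $I_t$ measures all the information in the log, up to constants.

**Theorem 4 (Lower bound at every regular instance).** Fix a regular model satisfying Assumptions 1–3, and let $n\ge64\Lambda D/c^2$. There is a finite family of regular models with the same $p$, $e_t$ and $I_t$, and with stage-$t$ rewards in $\mathcal R_t$, that has the following property. For every estimator $\hat r$, some member, with reward $\tilde r_t$, satisfies
$$I_t(\hat r-\tilde r_t)\ge\frac{c^2}{32\kappa^2\bar\omega}\cdot\frac Dn\qquad\text{with probability at least }1/7 .$$

Nonparametric instrumental-variable problems are often ill posed, so that a bound in a projected norm says little about $L_2$ error. Under a uniform relevance condition, that does not happen here. Let $\|\delta\|_2^2=\int\sum_a\delta(x,a)^2\lambda(dx)$.

**Proposition 1 (Well-posedness).** Suppose the rank condition holds at $t$. Suppose also that, for some $\mu>0$ and almost every $x$,
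$$M(x):=\mathbb E_t\big[e_t(\cdot\mid x,W_t)\,e_t(\cdot\mid x,W_t)^\top\big]\succeq\mu\,\mathrm{Id}.$$
Then there is $\mu'>0$ such that $I_t(\delta)\ge\mu'\min_{y\in\mathbb R}\|\delta-y\|_2^2$ for all bounded $\delta$.

In that case Theorem 3 bounds the $L_2$ error modulo constants, with a conversion factor that does not grow with the class.

## 5. Policy optimization

### 5.1. Plug-in optimization

Define
$$\varepsilon=T\max_t\|\hat r_t-r_t\|_\infty+2T^2\max_t\sup_{x,a}\int|\hat p_t-p_t|(x'\mid x,a)\,\lambda(dx').$$
Theorem 3 controls the first term, since $\|\hat r_t-r_t\|_\infty^2\le\Lambda I_t(\hat r_t-r_t)$.

**Corollary 3 (Contrast error and regret).** At every stage, $\|\hat\tau_t^\pi-\tau_t^\pi\|_\infty\le2\varepsilon$ for all endogenous policies $\pi$, and $\|\hat\tau_t^*-\tau_t^*\|_\infty\le2\varepsilon$. The policy that is greedy for $\hat\tau^*$ has regret at most $2\varepsilon$ against the optimal full-state policy.

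With known transitions, the regret is $O_p(\sqrt{\Lambda D/n})$ times a polynomial in $T$ and $\bar\omega$.

### 5.2. Does recording the exogenous state help?

If $U$ is recorded and overlap holds, the contrasts are always identified. They need not be estimable at a rate free of its dimension, and the rank condition decides this too.

**Theorem 5 (Dimension dichotomy).** Fix a regular model satisfying Assumptions 1–2, with finite $\mathcal X$ and $|\mathcal U|=k$. Let $\mathcal M_d$ be the set of models that satisfy these assumptions, have $\mathcal U=\{0,1\}^d$, and have the same law of $O$ as the fixed model.

1. If the rank condition holds, an estimator that ignores $U$ attains $\max_t\|\hat\tau_t^*-\tau_t^*\|_\infty=O_p(n^{-1/2})$, uniformly over $d$ and $\mathcal M_d$.
2. If it fails, there is $\varepsilon_0>0$, independent of $d$, with the following property. Let $2^d\ge2k$ and
$$n\le\sqrt{\lfloor2^d/(2k)\rfloor/(2T)}.$$
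Then every estimator based on $n$ *full-state* trajectories has $\max_t\|\hat\tau_t^*-\tau_t^*\|_\infty\ge\varepsilon_0$ with probability at least $1/4$, for some member of $\mathcal M_d$. These members satisfy overlap and concentrability with constants independent of $d$.

The models in part 2 are unconfounded given the full state, and their decision-centered support is known. Thus, when the behavior policy is unknown, the full-state nuisance assumption of Cao and Zhou can be dispensed with in this setting exactly when the rank condition holds.

## 6. Example

Let $T=2$, and draw each $X_t$ uniformly from $\{1,2\}$. Let $U_1$ be uniform on $\{1,2,3\}$. Let $U_2=U_1$ with probability $\varrho>0$, and redraw it uniformly otherwise. Take $A_t=\mathbb I[U_t>X_t]$ and $R_t=(U_t-A_t-1)/2$. The true contrast is $-1/2$ in both states. Comparing logged rewards across actions given $X_t$ yields $+1/4$, and so selects the wrong action everywhere.

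Let $\psi=(\psi_1,\psi_2)$ with $\psi_j=2A_1\mathbb I[X_1=j]$. Write $c_A(x)$ and $c_R(x)$ for the covariances of $\psi$ with $A_2$ and $R_2$, given $X_2=x$. Then
$$c_A(1)=\tfrac\varrho9(2,1),\quad c_A(2)=\tfrac\varrho9(1,2),\quad c_R(1)=\tfrac\varrho{18}(1,2),\quad c_R(2)=\tfrac\varrho{18}(2,1).$$
Equation (1) gives
$$c_R(1)-c_R(2)=\tau_2(1)\,c_A(1)-\tau_2(2)\,c_A(2).$$
Its unique solution is $\tau_2(1)=\tau_2(2)=-1/2$.

**Conclusions and limitations.** In the exogenous–endogenous model, a decision-centered abstraction can remove coordinates from the data as well as from the estimand. Our converse uses positive transition densities and restricts only mean rewards. Stronger assumptions on the reward noise, or a known bound on $|\mathcal U|$, could identify more. The initial endogenous state is assumed independent of $U$. Transition error enters Theorem 3 at first order, and we have not optimized the horizon factors or run experiments.

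# Supplementary Materials

- EC.1 proves the identification results of Section 3.
- EC.2 proves the estimation results of Section 4.
- EC.3 proves the results of Section 5.

## EC.1. Proofs for Identification

**Proof of Lemma 1.** The joint law of $(U,O)$ is
$$\mathbb P(du)\prod_{j=1}^T p_j(x_j\mid x_{j-1},a_{j-1})\,\lambda(dx_j)\,\pi_j^b(a_j\mid x_j,u_j)\,F_j(dy_j\mid x_j,u_j,a_j).$$
Multiplying by $\omega_t$ deletes $p_t$ and $p_{t+1}$. The variables $(x_t,a_t,y_t)$ then appear only in the factor $\lambda(dx_t)\pi_t^bF_t$, and the remaining factors form a probability law for $(U,W_t)$. This proves the first two claims. The left side of (1) therefore equals $\mathbb E_t[z(X_t,W_t)g_t(U_t)]$, which vanishes on integrating over $X_t$. $\square$

Lemma 1 gives $e_t(a\mid x,w)=\mathbb E_t[\pi_t^b(a\mid x,U_t)\mid W_t=w]$. Hence
$$(\mathcal J_t\delta)(x,w)=\mathbb E_t[\beta_\delta(x,U_t)\mid W_t=w], \tag{EC.1}$$
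which shows that $\mathcal N_t^{\rm lat}\subseteq\mathcal N_t$. A centered $z$ is orthogonal to every function of $W_t$, so we also have
$$\mathbb E_t[z\,\delta(X_t,A_t)]=\mathbb E_t[z\,\mathcal J_t\delta]. \tag{EC.2}$$

All our negative results use the following construction. It shows that any small reward change can be hidden from the log, except for its image under $\mathcal J_t$.

**Lemma EC.1 (Hiding a reward change).** Fix a regular model, a stage $t$, and $\delta$ with $\|\delta\|_\infty\le\eta_0$. There is a regular model, with exogenous space $\mathcal U\times\{\pm1\}$ and behavior probabilities at least $c/2$, in which $r_t$ becomes $r_t+\delta$ while $p$ and the other $r_j$ are unchanged. Its log has likelihood ratio
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}(O)=1+\ell(O)\,(\mathcal J_t\delta)(X_t,W_t),$$
where $\ell$ does not depend on $\delta$ and $|\ell|\le\kappa/(2c)$. The law of $(X_t,A_t,W_t)$ is unchanged.

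**Proof.** Let $\bar y$ be the mean of $F_0$, and define
$$\nu(dy)=\frac{y-\bar y}{\operatorname{Var}(F_0)}\,F_0(dy).$$
This signed measure has mass 0 and first moment 1, and $|\nu|\le\kappa F_0$. Put $\theta=c/(4\kappa)$. Append to the exogenous state an independent fair sign $\xi$, constant in time and used only at stage $t$.

*Step 1: Change the behavior policy.* Define
$$h(a\mid x,u)=\pi_t^b(a\mid x,u)\{\delta(x,a)-\bar b_\delta(u)\}-\frac{\beta_\delta(x,u)}m,\qquad\tilde\pi^b_t=\pi_t^b+\frac{\xi h}\theta .$$
Then $\sum_ah=0$. Regularity gives $\pi_t^b\ge c$ and $c\le1/m\le1/2$. Therefore
$$|h|\le(2\pi_t^b+1)\|\delta\|_\infty\le2\pi_t^b\eta_0/c=\pi_t^b\theta/2 .$$
Thus $\tilde\pi_t^b$ is a policy, and $\tilde\pi_t^b\ge\pi_t^b/2$.

*Step 2: Change the reward law.* Set
$$\tilde F_t=F_t+\{\delta(x,a)-\bar b_\delta(u)-\theta\xi\}\,\nu .$$
The coefficient of $\nu$ is at most $2\eta_0+\theta\le2\theta=c/(2\kappa)$ in absolute value. Since $F_t\ge cF_0$, the measure $\tilde F_t$ is a probability law on $[-1,1]$ with $\tilde F_t\ge cF_0/2$. Its mean is
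$$\{r_t(x,a)+\delta(x,a)\}+\{g_t(u)-\bar b_\delta(u)-\theta\xi\}.$$
The new model therefore satisfies Assumptions 1–2 and is regular.

*Step 3: Compute the law of the log.* Averaging over $\xi$ gives
$$\mathbb E_\xi[\tilde\pi^b_t\tilde F_t]=\pi_t^bF_t+\{\pi_t^b(\delta-\bar b_\delta)-h\}\nu=\pi_t^bF_t+\frac{\beta_\delta}m\,\nu .$$
By Lemma 1, the law of $(X_t,U,W_t)$ is the same under $\tilde{\mathbb P}_t$ and $\mathbb P_t$. Under $\tilde{\mathbb P}_t$ the sign $\xi$ is independent of these variables, since no other stage uses it.

Let $G(a,dy\mid x,w)$ be the $\mathbb P_t$-law of $(A_t,R_t)$ given $(X_t,W_t)$. It is a mixture of the measures $\pi_t^bF_t$, so $G(a,\cdot\mid x,w)\ge cF_0$. By (EC.1), the corresponding law under $\tilde{\mathbb P}_t$ is
$$G(a,dy\mid x,w)+\tfrac1m(\mathcal J_t\delta)(x,w)\,\nu(dy).$$
Take $\ell=m^{-1}\,d\nu/dG(a,\cdot\mid x,w)$, so that $|\ell|\le\kappa/(mc)$. Both models have the same weight $\omega_t$, so the likelihood ratio of the unweighted logs equals that of the weighted logs. The last claim holds because $\nu$ has mass zero. $\square$

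**Proof of Theorem 1.** *Part 1.* Two models with the same law of $O$ have the same $\omega_t$ almost surely, and hence the same $\mathcal J_t$. Their rewards $r_t$ and $\tilde r_t$ both satisfy (1). Let $\delta=\tilde r_t-r_t$, and take $z=\mathcal J_t\delta$. Subtracting the two moments and using (EC.2) gives $I_t(\delta)=0$. So $\delta$ is almost everywhere constant.

Next fix $a$, and let $C=\{x:\mathbb P(A_t=a\mid X_t=x)=0\}$. The indicator of $C\times\{a\}$ vanishes almost surely at $(X_t,A_t)$, so it lies in $\mathcal N_t$ by (EC.2). The rank condition forces $\lambda(C)=0$. The logged law of $X_t$ is equivalent to $\lambda$, so the log determines $p_{t+1}(\cdot\mid x,a)$ for almost every $x$ and every $a$.

By backward induction, the endogenous $Q$-functions of the two models differ almost everywhere by stagewise constants. Their contrasts therefore agree.

*Part 2.* Apply Lemma EC.1 with $\mathcal J_t\delta=0$.

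For the final statement, take a nonconstant $\delta\in\mathcal N_t$ and rescale it so that $\|\delta\|_\infty\le\eta_0$. If $\delta$ depended only on $x$, then $I_t(\delta)=\operatorname{Var}_\lambda(\delta)$ would be positive. So $\delta$ depends on the action on a set of positive measure. In the model of part 2, the stage-$t$ contrast changes by $\delta(x,a)-\delta(x,a_0)$, because later endogenous rewards and all transitions are unchanged. $\square$

**Proof of Theorem 2.** Let $\delta\in\mathcal N_t$, and let $C\subseteq\mathcal X$ be measurable. Define
$$f(u)=\int_C\beta_\delta(x,u)\lambda(dx).$$
This has the form (3) with $v(x,a)=\{\mathbb I[x\in C]-\lambda(C)\}\delta(x,a)$. By (EC.1), $\mathbb E_t[f(U_t)\mid W_t]=0$. The law of $U$ is the same under $\mathbb P_t$ and $\mathbb P$, so $\mathbb Ef(U_t)=0$.

For $s\ne t$, define
$$Y_s=\frac{v(X_s,A_s)}{p_s(X_s\mid X_{s-1},A_{s-1})}\quad\text{if }s\ne t+1,\qquad Y_{t+1}=v(X_{t+1},A_{t+1}).$$
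Each $Y_s$ is a $\mathbb P_t$-integrable function of $W_t$. Integrating over $(X_s,A_s)$ gives $\mathbb E_t[Y_s\mid U]=f(U_s)$. This is where we use that the behavior policy is the same at stages $s$ and $t$. Therefore
$$\mathbb E[f(U_t)f(U_s)]=\mathbb E_t[f(U_t)Y_s]=0\qquad\text{for all }s\neq t.$$
Persistence implies that $f(U_t)=0$ almost surely.

Since $C$ was arbitrary, $\beta_\delta$ integrates to zero over every measurable rectangle under $\lambda\otimes\operatorname{law}(U_t)$. Hence it vanishes almost everywhere, and $\delta\in\mathcal N_t^{\rm lat}$. $\square$

**Proof of Corollary 1.** Let $\delta\in\mathcal N_t=\mathcal N_t^{\rm lat}$. Centering the identity $b_\delta(x,U_t)=\bar b_\delta(U_t)$ gives, for almost every $x$,
$$\{\delta(x,1)-\delta(x,0)\}\,\mathring\pi_x=\bar b_\delta(U_t)-\mathbb E\,\bar b_\delta(U_t).$$
If the right side were nonzero, almost every $\mathring\pi_x$ would lie in its span. So it is zero, and $\delta(x,1)=\delta(x,0)=\mathbb E\,\bar b_\delta(U_t)$ almost everywhere.

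For necessity when $\mathcal X$ is finite, write $\bar\pi_x=\mathbb E\,\pi^b(1\mid x,U_t)$. If $\mathring\pi_{x'}=0$ for some $x'$, take $\delta(x,a)=\mathbb I[x=x'](a-\bar\pi_x)$. If $\mathring\pi_x=s_xZ$ for a fixed variable $Z$ and nonzero scalars $s_x$, take $\delta(x,a)=(a-\bar\pi_x)/s_x$. Both are nonconstant elements of $\mathcal N_t^{\rm lat}$.

In both examples, every $\mathring\pi_x$ is nonzero. It remains to show that $1$, $\pi^b(1\mid x,U_t)$ and $\pi^b(1\mid x',U_t)$ are linearly independent when $\vartheta(x)\ne\vartheta(x')$. For threshold policies, this holds because the two thresholds cut the line into three intervals of positive probability.

For logistic policies, put $y=e^{-\zeta}$, $s=e^{\vartheta(x)}$ and $s'=e^{\vartheta(x')}$. After clearing denominators, a linear relation reads
$$c_0(s+y)(s'+y)+c_1s(s'+y)+c_2s'(s+y)=0 .$$
This polynomial in $y$ has degree at most two and at least three roots, so it vanishes identically. Evaluating at $y=-s$ and $y=-s'$ gives $c_1=c_2=0$, and then $c_0=0$. $\square$

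**Proof of Corollary 2.** Elements of $\mathcal N_t^{\rm lat}$ correspond bijectively to solutions $(\delta,b)$ of
$$\sum_a\pi_t^b(a\mid x,u)\delta(x,a)=b(u)\qquad\text{for all }x,u.$$
These are $Nk$ equations in $Nm+k$ unknowns. If $(N-1)(k-m)<m-1$, the solution space has dimension at least two. So $\mathcal N_t\supseteq\mathcal N_t^{\rm lat}$ contains a nonconstant function.

Otherwise $N(k-m)\ge k-1$. Arrange the values of $u$ on a path, and cover its $k-1$ edges with sets $E_x$, $x\in\mathcal X$, each of size $k-m$. Keeping only the edges in $E_x$ splits the path into $m$ intervals. Let the policy at $x$ play a different action on each interval.

For this policy, any solution $b$ is constant across every edge, so $b$ and $\delta$ are constant. The system therefore has rank $Nm+k-1$. A minor of that size is a nonzero polynomial in the free behavior probabilities, so it is nonzero almost everywhere. Theorem 2 completes the proof. $\square$

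## EC.2. Proofs for Estimation

Let $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ be a basis of $\mathcal R_t$ that is orthonormal for
$$\langle\delta,\delta'\rangle_I=\mathbb E_t[\mathcal J_t\delta\,\mathcal J_t\delta'].$$
Assumption 3 gives $|\varphi(x,a)|\le\sqrt\Lambda$ everywhere, where $|\cdot|$ is the Euclidean norm.

**Proof of Theorem 3.** Condition on the nuisance fold. Put $z=\hat{\mathcal J}_t\varphi$ and $\rho=R_t-r_t(X_t,A_t)$. Each coordinate of $z$ is centered, and $|\rho|\le3$. Write $\hat r_t-r_t=v^\top\varphi$. Then $I_t(\hat r_t-r_t)=|v|^2$, and (4) reads $\hat\Gamma v=\hat s$, where
$$\hat\Gamma=\frac1n\sum_i\hat\omega_t^i\,z^i(\varphi^i)^\top,\qquad\hat s=\frac1n\sum_i\hat\omega_t^i\,z^i\rho^i .$$

*Step 1: Population terms.* Let $y$ be a unit vector. Assumption 4 gives $\|y^\top z\|_t\le5/4$. Together with (EC.2), it also gives $\mathbb E_t[(y^\top z)(y^\top\varphi)]\ge3/4$. For any bounded $Z$,
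$$\mathbb E[\hat\omega_tZ]=\mathbb E_t[Z]+\mathbb E_t[(\hat\omega_t/\omega_t-1)Z].$$
By Cauchy–Schwarz and (1),
$$y^\top(\mathbb E\hat\Gamma)y\ge\tfrac34-\tfrac54\sqrt\Lambda\,\Delta_t\ge\tfrac12,\qquad|\mathbb E\hat s|\le\tfrac{15}4\Delta_t .$$

*Step 2: Sampling error.* We have $\hat\omega_t^2/\omega_t\le\bar\omega^3$ and $\mathbb E_t|z|^2\le2D$. Hence
$$\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_F^2\le\frac{2\bar\omega^3\Lambda D}n,\qquad\mathbb E|\hat s-\mathbb E\hat s|^2\le\frac{18\bar\omega^3D}n .$$
By Markov's inequality and the condition on $n$, with probability at least $1-\alpha$ both
$$\|\hat\Gamma-\mathbb E\hat\Gamma\|_F\le\tfrac14\qquad\text{and}\qquad|\hat s-\mathbb E\hat s|\le6\sqrt{\bar\omega^3D/(\alpha n)} .$$

*Step 3: Invert.* On this event, $y^\top\hat\Gamma y\ge1/4$ for every unit vector $y$. So $\hat\Gamma$ is invertible and $|v|\le4|\hat s|$, which gives the stated bound. $\square$

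**Proof of Theorem 4.** We use Assouad's method. Set
$$\eta^2=\frac{c^2}{4\kappa^2\bar\omega n},\qquad\delta_\sigma=\eta\,\sigma^\top\varphi\quad\text{for }\sigma\in\{\pm1\}^D.$$
The condition on $n$ gives $\|\delta_\sigma\|_\infty\le\eta\sqrt{\Lambda D}\le\eta_0$. Lemma EC.1 supplies models $\mathbb P^\sigma$ with rewards $r_t+\delta_\sigma$. They share $p$ and the law of $(X_t,A_t,W_t)$, and hence share $e_t$ and $I_t$.

Their likelihood ratios with respect to $\mathbb P$ are at least $1-\kappa\eta_0/c\ge1/2$. Suppose $\sigma$ and $\sigma'$ differ only in coordinate $j$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\operatorname{KL}(\mathbb P^\sigma\,\|\,\mathbb P^{\sigma'})\le2\,\mathbb E[(2\eta\,\ell\,\mathcal J_t\varphi_j)^2]\le\frac{2\eta^2\kappa^2\bar\omega}{c^2}=\frac1{2n}.$$
By Pinsker's inequality, the two $n$-sample laws are within total variation $1/2$.

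Draw $\sigma$ uniformly. Let $\hat\sigma_j$ be the sign of $\langle\hat r-r_t,\varphi_j\rangle_I$, with ties broken arbitrarily, and let $H$ count the incorrect signs. Each sign is incorrect with probability at least $1/4$, so $\mathbb EH\ge D/4$. Since $H\le D$, we have $H\ge D/8$ with probability at least $1/7$. The same then holds for some fixed $\sigma$. Bessel's inequality gives $I_t(\hat r-r_t-\delta_\sigma)\ge\eta^2H$, which proves the claim. $\square$

**Proof of Proposition 1.** Extend $I_t$ to $L_2(\lambda;\mathbb R^m)$, and define
$$(S\delta)(w)=\int e_t(\cdot\mid x,w)^\top\delta(x,\cdot)\,\lambda(dx).$$
This operator has a bounded kernel, so it is compact. Since $X_t$ and $W_t$ are independent under $\mathbb P_t$,
$$I_t(\delta)=\int\delta^\top M\delta\,d\lambda-\|S\delta\|_t^2 .$$

If the claim fails, there are unit vectors $\delta_j$, orthogonal to the constants, with $I_t(\delta_j)\to0$. Pass to a subsequence converging weakly to some $\delta$, which is also orthogonal to the constants. Compactness gives $\|S\delta\|_t^2=\lim\|S\delta_j\|_t^2\ge\mu$, so $\delta\ne0$. Weak lower semicontinuity gives $I_t(\delta)=0$.

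Thus $e_t(\cdot\mid x,w)^\top\delta(x,\cdot)=(S\delta)(w)$ almost everywhere. Squaring and integrating over $w$ gives $\mu|\delta(x,\cdot)|^2\le\|S\delta\|_t^2$ for almost every $x$. So $\delta$ is a bounded, nonconstant element of $\mathcal N_t$, contradicting the rank condition. $\square$

## EC.3. Proofs for Policy Optimization

**Proof of Corollary 3.** Let $v$ and $\hat v$ be the true and estimated endogenous value functions, either for a fixed policy or at the respective optima. Let $P$ and $\hat P$ be the transition operators. Then
$$\hat q_t-q_t=(\hat r_t-r_t)+\gamma(\hat P-P)v_{t+1}+\gamma\hat P(\hat v_{t+1}-v_{t+1}).$$
We have $\|v_{t+1}\|_\infty\le2T$ and $\|\hat v_{t+1}-v_{t+1}\|_\infty\le\|\hat q_{t+1}-q_{t+1}\|_\infty$. Backward induction gives $\|\hat q_t-q_t\|_\infty\le\varepsilon$, and the contrast bounds follow.

The greedy policy is optimal in $(\hat p,\hat r)$, where every endogenous policy's value is within $\varepsilon$ of its true value. Its regret is therefore at most $2\varepsilon$. The exogenous part of the value is the same for all policies. $\square$

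**Proof of Theorem 5.** *Part 1.* The proof of Theorem 1 shows that every pair $(x,a)$ has positive logged probability at each stage. Empirical transition frequencies therefore make both $\Delta_t$ and the transition term in $\varepsilon$ of order $O_p(n^{-1/2})$.

Nearest-neighbor regression of a bounded response on Euclidean covariates is $L_2$-consistent for every distribution, provided the number of neighbors tends to infinity and is $o(n)$ (Stone 1977). Applied to (2), it gives a consistent $\hat e_t$. Hence Assumption 4 holds with probability tending to one, after enlarging $\bar\omega$ if necessary.

Theorem 3 and Corollary 3 now give the rate. The estimator reads only the log, and all members of $\mathcal M_d$ have the same contrasts by Theorem 1. Its error therefore has the same law for every $d$ and every member.

*Part 2, Step 1: Two models.* Theorem 1 and Lemma EC.1 give a second model with $2k$ exogenous values, the same law of $O$, and different optimal contrasts. Let $2\varepsilon_0$ be the sup-norm distance between the two sets of contrasts. Append an unused fair sign to the original model, so that both have $2k$ exogenous values.

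*Step 2: Random encodings.* Let $B=\lfloor2^d/(2k)\rfloor$. Independently at each stage, assign to the $2k$ values disjoint blocks of $B$ labels in $\{0,1\}^d$, uniformly at random. Replace the exogenous state by a uniform label from its block. On unused labels, which are never visited, copy the model from any one block.

Each label determines the original value, so every assignment defines a member of $\mathcal M_d$ with unchanged contrasts. Its behavior probabilities are at least $c/2$. Under any policy, the state density relative to $\lambda\otimes\operatorname{law}(U_t)$ lies between $\min p$ and $\max p$. Hence concentrability is at most $2\max p/(c\min p)$.

*Step 3: The labels are uninformative.* Condition on the $n$ logs and the original exogenous values. The probability that two trajectories share a label at some stage is at most $Tn^2/(2B)\le1/4$. Given no such repeat, symmetry of the random assignment makes the labels at each stage a uniform $n$-tuple of distinct points, independently across stages.

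Each of the two mixtures is therefore within total variation $1/4$ of one common law: independent logs, together with independent uniform tuples of distinct labels. So the mixtures are within total variation $1/2$ of each other.

An estimator with error below $\varepsilon_0$ determines which mixture generated the data. It must therefore fail with probability at least $1/4$ under one mixture, and hence under some member of that mixture. $\square$
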